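# Local Power at Most Sample Sizes in Conditional Moment Inequality Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how far the log-free local power rate of Armstrong (2011) extends beyond conditional means with finitely many regular contact points. I consider bounded moment functions that depend regularly on the parameter. At a boundary point of the identified set, one conditional moment is assumed to be at most $L\|x-x_0\|^\gamma$ near a point where the $d$ conditioning variables have a positive, continuous density. The best existing guarantee in this setting is power at distance $(\log n/n)^{\gamma/(d+2\gamma)}$, and the logarithm is necessary in the minimax sense.

I show that, at any fixed distribution, it is rarely necessary. I construct a test that controls size in finite samples without smoothness conditions. For every rational $\gamma$, it detects alternatives that approach the boundary from a fixed outward direction more slowly than $n^{-\gamma/(d+2\gamma)}$, along a set of sample sizes of logarithmic density one. Along such alternatives, an information-weighted sum of its type II errors over all $n\le N$ is asymptotically at most $\frac{d}{d+2\gamma}\log N$.

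Lower bounds in a binary outcome model show that this constant is sharp, apart from a factor $1-\alpha$ available by randomization. They hold even for tests that are valid only pointwise in the distribution. They also show that the exceptional sample sizes cannot be eliminated, even for twice continuously differentiable conditional means with a single contact point.

## 1 Introduction

Many partially identified models, such as regression with interval data (Manski and Tamer, 2002), restrict a parameter $\theta\in\Theta\subseteq\mathbb R^{d_\theta}$ through the inequality
$$E(m(W_i,\theta)\mid X_i)\ge 0\quad\text{a.s.}$$
Here $m$ is a known function with values in $\mathbb R^{d_Y}$, $X_i\in\mathbb R^d$, and the observations $(X_i,W_i)$ are iid. The parameters that satisfy the inequality form the identified set $\Theta_0$. Tests are compared by fixing the distribution of the data and asking how fast $\theta_n$ can approach a boundary point $\theta_0$ and still be rejected.

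Armstrong (2011) answered this question for a Kolmogorov-Smirnov statistic with asymptotically exact critical values. He assumes that the conditional mean touches zero at finitely many points and has a positive definite second derivative matrix at each. His test then detects alternatives at distance $n^{-2/(d+4)}$. Variance weighted tests need no such shape condition, but their rate is $(\log n/n)^{2/(d+4)}$. Later minimax results showed that the logarithm cannot be avoided uniformly over a smoothness class.

Those results leave open what can be done in Armstrong's framework. A minimax bound picks a new distribution for each $n$ and requires uniform size control. Armstrong fixes the distribution and requires only pointwise size control. Does the log-free rate then extend to every smooth conditional mean, whatever its contact set?

I show that it extends at most sample sizes but not at all of them, and I quantify the exceptions. Suppose that the moments are bounded and regular in $\theta$, and that one conditional moment is at most $L\|x-x_0\|^\gamma$ near a point of positive density (Assumptions 1 and 2 below). Put
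$$r=\frac{\gamma}{d+2\gamma},\qquad c_*=\frac{d}{d+2\gamma}.$$
Let $\beta_n(t)$ be the type II error at distance $t$ in a fixed outward direction. Let $K(t)\propto t^{1/r}$ be the information per observation in a violation of depth $t$, defined in (6). The minimax detection boundary at a single sample size $N$ has the form $NK(t_N)\approx c_*\log N$.

The main result is that this same amount pays for *all sample sizes up to $N$ together*. I construct one test, valid in finite samples, such that
$$\sum_{n\le N}K(t_n)\,\beta_n(t_n)\le (c_*+o(1))\log N \tag{1}$$
whenever $t_n\to0$ and $n^rt_n\to\infty$. This holds for every $\gamma$ in a countable set chosen in advance, such as the rationals. It follows that power tends to one outside a set of sample sizes of logarithmic density zero, however slowly $n^rt_n$ grows.

I then show that these results cannot be improved in a binary outcome model, even among tests that are valid only pointwise in the distribution.

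- The infimum of the possible constants in (1) is $(1-\alpha)c_*$.
- At $t_n=an^{-r}$ with $a$ large, the smallest long-run frequency of type II errors that can be guaranteed is of exact order $a^{-1/r}$.
- If Armstrong's positive definiteness condition is dropped and his other conditions are kept, no test is guaranteed to detect $o((\log n/n)^{2/(d+4)})$ alternatives at all large sample sizes.

Section 2 explains the idea. Section 3 defines the test, Section 4 gives its local power, and Section 5 gives the lower bounds. Section 6 treats point estimation. Section 7 discusses limitations and Section 8 concludes. The appendix contains the proofs.

### 1.1 Related Literature

Tests of conditional moment inequalities include those of Andrews and Shi (2013), Chernozhukov, Lee and Rosen (2013), Armstrong (2011, 2014), Armstrong and Chan (2016) and Chetverikov (2018). The closest power result is Theorem 4.1 of Armstrong and Chan (2016). It uses essentially the contact condition imposed here and obtains the rate $(\log n/n)^r$ at every sample size. Chetverikov (2018) establishes minimax optimality of this rate. Sharp constants for the corresponding Gaussian problems are due to Lepski and Tsybakov (2000) and Dümbgen and Spokoiny (2001). Their lower bounds hide one bump in a flat function, and each stage of my construction uses that argument.

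For estimation, Akhavan, Gogolashvili and Tsybakov (2024) show that $(\log n/n)^r$ is the minimax rate for the minimum of a Hölder regression function. They remove the logarithm under strong convexity when $\gamma>2$. I am not aware of an earlier result, for testing or estimation, that removes it at most sample sizes without a shape condition.

Several tools come from elsewhere. Choosing a hypothesis on one part of the data and testing it on another goes back at least to Cox (1975). The finite sample validity argument follows Wasserman, Ramdas and Balakrishnan (2020), and the products in the statistic are of the kind studied by Waudby-Smith and Ramdas (2024). The telescoping argument is the potential method for exponential weights (Vovk, 1990; Littlestone and Warmuth, 1994).

Summing risk over sample sizes is standard in information theory (Barron, 1998). Van Erven, Grünwald and de Rooij (2012) use this criterion in removing a logarithm from Bayesian model selection. The difference between minimax rates and rates at a fixed distribution is studied by Brown, Low and Zhao (1997) and Antos, Györfi and Kohler (2000). The use of Baire's theorem to pass from pointwise to locally uniform statements is classical.

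### 1.2 Notation and Definitions

Write $\bar m_l(\theta,x)$ for a version of $E(m_l(W_i,\theta)\mid X_i=x)$, and $y_+=\max(y,0)$. A test $\phi_n(\theta)\in[0,1]$ is the probability of rejecting $\theta$ given the first $n$ observations. The nominal level is $\alpha\in(0,1)$.

A set $A$ of positive integers has *logarithmic density* $\delta$ if
$$\frac1{\log N}\sum_{n\in A,\ n\le N}\frac1n\to\delta .$$
This gives equal weight to each doubling of the sample size. "Most sample sizes" always means a set of logarithmic density one.

A dyadic cube is a set $2^k(z+[0,1)^d)$ with $k\in\mathbb Z$ and $z\in\mathbb Z^d$. For a vector $y$ and $\delta>0$, $[y]_\delta$ denotes $y$ with each coordinate rounded down to a multiple of the largest power of two not exceeding $\delta$. The cells on which $[\cdot]_\delta$ is constant have side length in $(\delta/2,\delta]$, and they are nested as $\delta$ decreases.

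## 2 Overview of Results

Take $m(W_i,\theta)=W_i-\theta$ and $\mu(x)=E(W_i\mid X_i=x)$, so that the identified set ends at $\theta_0=\min\mu$. Suppose $\mu$ has bounded second derivatives. A kernel estimate with bandwidth $n^{-1/(d+4)}$ has error of order $n^{-2/(d+4)}$ at any one point. If the minimizer were known, this would be the rate of local power.

The logarithm is the cost of searching for the minimizer. The hard case is a flat function with one shallow dip, which can sit in about $n^{d/(d+4)}$ places. Finding it takes information $\frac{d}{d+4}\log n$.

Such a function is hard only over a limited range of sample sizes. Once the dip is found, any further difficulty must be hidden inside it, where there is less room. Locating a minimizer to the accuracy relevant at sample size $N$ takes information $\frac{d}{d+4}\log N$ in total. The sample size doubles about $\log_2N$ times on the way to $N$, so the average cost per doubling is bounded.

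A simple recursion captures this. Split the data into blocks whose sizes double. Let $\hat\mu_j$ be a kernel estimate from block $j$, with pointwise error of order $\rho_j$. Starting from a uniform density $p_1$, define
$$\hat\theta_j=-\rho_j\log\int e^{-\hat\mu_j(x)/\rho_j}p_j(x)\,dx,\qquad p_{j+1}(x)=p_j(x)\,e^{(\hat\theta_j-\hat\mu_j(x))/\rho_j}. \tag{2}$$
Each $p_j$ is a probability density that does not depend on block $j$. Hence $\hat\theta_j$ is unlikely to fall many multiples of $\rho_j$ below $\theta_0$. In the other direction, for every $x$,
$$\sum_{j\le J}\frac{\hat\theta_j-\theta_0}{\rho_j}=\log\frac{p_{J+1}(x)}{p_1(x)}+\sum_{j\le J}\frac{\hat\mu_j(x)-\theta_0}{\rho_j}. \tag{3}$$
Averaged over $x$ close to a minimizer, both terms on the right are at most of order $J$. Each large overshoot moves weight toward the minimizer, and this cannot happen often because the total weight is one.

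The test below adds three things to this recursion. It mixes over the depth of the violation, so that the weight gained matches the information $K$. It updates the weights slowly, which gives the sharp constant. It also runs the recursion on nested grids of parameter values, which allows $m$ to depend on $\theta$ in a general way.

The lower bounds reverse the reasoning. They place a random dip in the flat bottom of an earlier dip, and repeat this indefinitely.

## 3 The Test

Only the following condition is needed for validity.

**Assumption 1.** For a known $\overline Y<\infty$, $|m_l(w,\theta)|\le\overline Y$ for all $l$, $w$ and $\theta$.

Set $m=0$ for $\theta\notin\Theta$. Fix a countable set $\Gamma\subset(0,\infty)$, for example the positive rationals. The statistic averages over a countable set of configurations $\omega=(l,Q,\gamma,\tilde L,\tilde\sigma,\varepsilon)$. Here $l\le d_Y$ indexes a moment, $Q$ is a dyadic cube, $\gamma\in\Gamma$, $\tilde L$ and $\tilde\sigma$ are positive rationals, and $\varepsilon\in\{1/10,1/11,\dots\}$. Fix weights $w_\omega>0$ that sum to one. I first describe the statistic for one $\omega$.

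**Blocks and instruments.** Let $n_0=0$, $n_1=1$ and $n_{j+1}=\lceil(1+\varepsilon)n_j\rceil$ for $j\ge1$. Block $j$ consists of the $b_j=n_j-n_{j-1}$ observations with $n_{j-1}<i\le n_j$. Put
$$\rho_j=n_j^{-\gamma/(d+2\gamma)},\qquad x^{(j)}=[x]_{\rho_j^{1/\gamma}},\qquad \vartheta^{(j)}=[\vartheta]_{\rho_j}$$
for $x\in\mathbb R^d$ and $\vartheta\in\mathbb R^{d_\theta}$. For $1\le k\le j$ and $x\in Q$, define the instrument
$$g_{jkx}(z)=\min\left\{\frac{(k\rho_j-\tilde L\|z-x^{(j)}\|^\gamma)_+}{\tilde\sigma^2},\ \frac1{2\overline Y}\right\}.$$
Let $G_{jk}=b_j\int g_{jkx}(z)\,dz$, which is positive and does not depend on $x$. The evidence against $\theta$ from this instrument is the positive product
$$\Pi_{jk}(\theta,x)=\prod_{n_{j-1}<i\le n_j}\bigl(1-g_{jkx}(X_i)\,m_l(W_i,\theta)\bigr).$$
Let $q_{jk}\propto k^{-2}$ sum to one over $k\le j$, so that $q_{jk}\ge1/(2k^2)$.

**Weights on locations.** For each $\vartheta\in\mathbb R^{d_\theta}$, let $p_1^\vartheta$ be the uniform density on $Q$. Given $p_j^\vartheta$, let $U_j^\vartheta$ be the unique real number satisfying
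$$\sum_{k\le j}q_{jk}\exp(U_j^\vartheta G_{jk})\int \Pi_{jk}(\vartheta^{(j)},x)\,p_j^\vartheta(x)\,dx=1, \tag{4}$$
and set
$$p_{j+1}^\vartheta(x)=p_j^\vartheta(x)\Bigl\{1-\varepsilon^2+\varepsilon^2\sum_{k\le j}q_{jk}\exp(U_j^\vartheta G_{jk})\,\Pi_{jk}(\vartheta^{(j)},x)\Bigr\}. \tag{5}$$
By (4), each $p_j^\vartheta$ is a probability density on $Q$. It uses only the blocks before $j$. Since the grids are nested, it depends on $\vartheta$ only through $\vartheta^{(j)}$.

**The statistic.** Let $\nu_z\propto(1+\|z\|)^{-d_\theta-1}$ sum to one over $z\in\mathbb Z^{d_\theta}$. For $n_j\le n<n_{j+1}$, define
$$T_n^\omega(\theta)=\sum_z\nu_z\sum_{k\le j}q_{jk}\int\Pi_{jk}(\theta,x)\,p_j^{\theta+\rho_jz/2}(x)\,dx.$$
Let $T_n(\theta)=\sum_\omega w_\omega T_n^\omega(\theta)$. The test $\phi_n^*$ rejects $\theta$ when $T_n(\theta)\ge1/\alpha$.

**Theorem 1.** Under Assumption 1, $E\phi_n^*(\theta)\le\alpha$ for every $n$, every distribution of $(X_i,W_i)$ and every $\theta\in\Theta_0$.

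## 4 Local Alternatives

Fix the distribution of the data, a boundary point $\theta_0$ of $\Theta_0$ in the interior of $\Theta$, and a direction $v$. For a test $\phi_n$, write
$$\beta_n(t)=1-E\phi_n(\theta_0+tv).$$

**Assumption 2.** There are an index $l$, a point $x_0$ and positive constants $\gamma,L,\sigma,f_0,\zeta,C_0$ such that the following hold for $(\theta,x)$ near $(\theta_0,x_0)$.

i.) $\bar m_l(\theta_0,x)\le L\|x-x_0\|^\gamma$.

ii.) $X_i$ has a density $f_X$ near $x_0$ that is continuous at $x_0$, with $f_X(x_0)=f_0$. Also, $E(m_l(W_i,\theta_0)^2\mid X_i=x)\le\sigma^2$.

iii.) $\bar m_l$ has a derivative $\bar m_{\theta,l}$ with respect to $\theta$ that is continuous at $(\theta_0,x_0)$, and $\bar m_{\theta,l}(\theta_0,x_0)v=-1$.

iv.) $E\{[m_l(W_i,\theta)-m_l(W_i,\theta_0)]^2\mid X_i=x\}\le C_0\|\theta-\theta_0\|^\zeta$.

Part (i) concerns one moment near one point. The contact set may be a curve, a fractal or a set of positive measure, and the conditional mean need not be continuous away from $x_0$. If it is twice continuously differentiable near an interior contact point, part (i) holds with $\gamma=2$ whatever the rank of the second derivative matrix.

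Part (iii) says that $v$ points out of the identified set, and normalizes its length. Part (iv) holds with $\zeta=2$ in interval mean regression with bounded regressors. It holds with $\zeta=1$ in interval quantile regression with bounded regressors and bounded conditional densities.

Define
$$K(t)=\frac{f_0}{2\sigma^2}\int_{\mathbb R^d}(t-L\|u\|^\gamma)_+^2\,du=K(1)\,t^{1/r}. \tag{6}$$
With Gaussian errors of variance $\sigma^2$ and design density $f_0$, this is the Kullback-Leibler divergence from the conditional mean $L\|x-x_0\|^\gamma-t$ to the nearest nonnegative one.

**Theorem 2.** Suppose Assumptions 1 and 2 hold with $\gamma\in\Gamma$. For every $\eta>0$ there is an $M<\infty$ such that, for every positive sequence $t_n\to0$, the test $\phi_n^*$ satisfies
$$\limsup_{N\to\infty}\frac1{\log N}\sum_{n\le N:\ t_n\ge Mn^{-r}}K(t_n)\,\beta_n(t_n)\le c_*+\eta .$$

The constant $M$ may depend on the distribution and on $\alpha$. Call a positive sequence *slow* if $t_n\to0$ and $n^rt_n\to\infty$.

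**Corollary 1.** Under the conditions of Theorem 2, the following hold for $\phi_n^*$.

i.) For every $\eta>0$ and all large enough $a$,
$$\limsup_{N\to\infty}\frac1{\log N}\sum_{n\le N}\frac{\beta_n(an^{-r})}{n}\le\frac{c_*+\eta}{K(a)}.$$

ii.) For every slow sequence, (1) holds, and $\beta_n(t_n)\to0$ along a set of sample sizes of logarithmic density one.

With $\gamma=2$, this gives Armstrong's rate $n^{-2/(d+4)}$ at most sample sizes, with no restriction on the shape of the contact set.

## 5 Lower Bounds

For lower bounds it suffices to consider one model. Let $X_i$ be uniform on $[0,1]^d$, let $W_i\in\{-1,1\}$ have conditional mean $\mu$, and let $m(W_i,\theta)=W_i-\theta$ with $\Theta=[-1,1]$. Then $\theta_0=\min\mu$ and $v=1$.

Let $\mathcal M(\gamma,L)$ be the class of continuous functions $\mu:[0,1]^d\to[-1/2,0]$ with the following properties.

- There is a unique minimizer $x_0$, and it is interior.
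- $\mu(x)-\theta_0\le L\|x-x_0\|^\gamma$ for all $x$.
- Away from $x_0$, $\mu$ is infinitely differentiable, and its derivatives of each order $p\ge1$ are $O(\|x-x_0\|^{\gamma-p})$.

Since $E((W_i-\theta_0)^2\mid X_i=x)\to1-\theta_0^2<1$ as $x\to x_0$, each such $\mu$ satisfies Assumption 2 with $f_0=\sigma=1$. I use these values in $K$.

A test has *pointwise level $\alpha$* on a class if, for each fixed $\mu$ in the class,
$$\limsup_{n\to\infty}\ \sup_{-1\le\theta\le\min\mu}E_\mu\phi_n(\theta)\le\alpha. \tag{7}$$
No uniformity in $\mu$ is required. If $\phi_n(\theta)$ is nondecreasing in $\theta$, as it is for an upper confidence bound, (7) is ordinary asymptotic validity at $\theta_0$.

**Theorem 3.** Let $\gamma,L>0$ and $0<\eta<c_*$. For any test with pointwise level $\alpha$ on $\mathcal M(\gamma,L)$, the following hold.

i.) There are $\mu\in\mathcal M(\gamma,L)$ and a slow sequence such that
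$$\limsup_{N\to\infty}\frac1{\log N}\sum_{n\le N}K(t_n)\beta_n(t_n)\ge(1-\alpha)c_*-\eta .$$

ii.) For all large enough $a$ and every sequence $0<t_n\le an^{-r}$, there is $\mu\in\mathcal M(\gamma,L)$ such that
$$\limsup_{N\to\infty}\frac1{\log N}\sum_{n\le N}\frac{\beta_n(t_n)}n\ge\frac{(1-\alpha)c_*-\eta}{e\,K(a)} .$$

iii.) If $nK(t_n)=(c_*-\eta)\log n$, there is $\mu\in\mathcal M(\gamma,L)$ such that $\limsup_n\beta_n(t_n)\ge1-\alpha-\eta$.

Part (ii) shows that the rate $n^{-r}$ and the dependence on $a$ in Corollary 1 are optimal. Part (iii) shows that one fixed distribution can force the full logarithm infinitely often. Part (i) gives the exact constant.

**Corollary 2.** In this model, for every $\gamma,L>0$,
$$\inf_{\phi}\ \sup_{\mu\in\mathcal M(\gamma,L)}\ \sup_{(t_n)\text{ slow}}\ \limsup_{N\to\infty}\frac1{\log N}\sum_{n\le N}K(t_n)\beta_n(t_n)=(1-\alpha)\frac{d}{d+2\gamma}.$$
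The infimum may be taken over randomized tests with pointwise level $\alpha$ on $\mathcal M(\gamma,L)$, or over randomized tests with level $\alpha$ for every $n$ and every measurable $\mu$.

By this criterion, nothing is gained by weakening finite sample validity to pointwise validity under smoothness.

The next theorem addresses Armstrong's conditions directly. Let $\mathcal M_2$ consist of the members of $\mathcal M(2,1)$ that are twice continuously differentiable everywhere. They satisfy the conditions of the local power results in Armstrong (2011, Section 7), except that the second derivative matrix at the contact point may be singular.

**Theorem 4.** Let $0<t_n=o((\log n/n)^{2/(d+4)})$ and $\eta>0$. For any test with pointwise level $\alpha$ on $\mathcal M_2$, there is $\mu\in\mathcal M_2$ such that
$$\liminf_{n\to\infty}E_\mu\phi_n(\theta_0+t_n)\le\alpha+\eta .$$

## 6 Estimating the Boundary

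The same phenomenon occurs in point estimation, where higher order kernels can be used. The following bound is uniform over a Hölder ball.

**Theorem 5.** Let $X_i$ be uniform on $[0,1]^d$ and $|W_i|\le1$. Suppose $\mu$ lies in a Hölder ball with known exponent $\gamma>0$, and let $\theta_0$ be its minimum over $D=[1/4,3/4]^d$. There are estimators $\tilde\theta_n$ and a constant $C$, depending only on $d$, $\gamma$ and the radius of the ball, such that for all $N\ge2$,
$$\frac1{\log N}\sum_{n=2}^N\frac1n\,E\bigl(n^r|\tilde\theta_n-\theta_0|\bigr)\le C .$$

Thus the logarithm in the minimax rate arises because the least favorable function may depend on the sample size. It disappears when one function must serve for a sample size drawn with probability proportional to $1/n$.

## 7 Discussion

Armstrong (2011) obtains log-free power at every large sample size under a shape condition. The test here drops that condition and needs no smoothness for validity, but it has exceptional sample sizes. Theorem 4 shows that this loss is unavoidable. The exceptional set depends on the distribution, so a researcher cannot tell in advance whether a given $n$ belongs to it.

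Logarithmic density cannot be replaced by ordinary density. In the proof of Theorem 3(i), average power is poor over entire ranges $\varepsilon\bar n<n\le\bar n$, for infinitely many $\bar n$.

The bound in Theorem 2 does not depend on $\alpha$. One can therefore run $\phi_n^*$ at a small level and combine it with another test by Bonferroni's inequality. The combination keeps Corollary 1 together with the other test's power guarantees, and it is valid wherever that test is.

The results have several limitations. The constants in Corollary 1(i) and Theorem 3(ii) differ by a factor $e$ after allowing for randomization, and I have not closed this gap. The test adapts to a countable set of exponents, whereas Armstrong and Chan (2016) adapt to all exponents and allow unbounded moments. Finally, the test is designed to establish what is attainable. It depends on the ordering of the data, it may be conservative, and I make no claim about its power in moderate samples.

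## 8 Conclusion

This paper determines how often a logarithmic loss in local power can occur at a fixed distribution. Under a growth bound at one contact point and regularity conditions, the search cost that minimax theory charges at one sample size covers all smaller sample sizes as well. The log-free rate therefore holds at most sample sizes. Nested examples show that the cumulative bound is sharp and that, without a shape condition, some exceptional sample sizes must remain.

## Appendix

The proofs are grouped by the section in which the result appears. I use two standard inequalities for independent mean zero variables $Z_i$.

- *Bernstein's inequality.* If $|Z_i|\le B$ and $\sum EZ_i^2\le V$, then $P(\sum Z_i\le-y)\le\exp\{-y^2/(2V+2By/3)\}$ for $y>0$.
- *The inequality of von Bahr and Esseen (1965).* For $1\le p\le2$, $E|\sum Z_i|^p\le2\sum E|Z_i|^p$.

### The Test

**Proof of Theorem 1.** Let $\theta\in\Theta_0$. The factors of $\Pi_{jk}(\theta,x)$ are independent and positive. Each has mean $1-E[g_{jkx}(X_i)\bar m_l(\theta,X_i)]\le1$, so $E\Pi_{jk}(\theta,x)\le1$. For nonrandom $\vartheta$, the density $p_j^\vartheta$ is independent of block $j$. Tonelli's theorem gives $ET_n(\theta)\le1$, and Markov's inequality gives the result. ∎

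### Local Alternatives

We may assume $\zeta\le1$. Fix $\varepsilon\in\{1/10,1/11,\dots\}$. Choose an open ball $B$ around $x_0$ and a ball around $\theta_0$ on which Assumption 2 holds, $\bar m_{\theta,l}$ is bounded, and
$$|f_X/f_0-1|\le\varepsilon,\qquad \bar m_{\theta,l}\,v\le-(1-\varepsilon).$$

Consider a configuration $\omega$ with this $\varepsilon$ and with $l$ and $\gamma$ from Assumption 2. Let its cube $Q$ contain $x_0$ and have closure in $B$, and let
$$L<\tilde L<(1+\varepsilon)L,\qquad\sigma^2<\tilde\sigma^2<(1+\varepsilon)\sigma^2 .$$
Define $\tilde K$ by (6) with $(\tilde L,\tilde\sigma)$ in place of $(L,\sigma)$. Then $K\le(1+\varepsilon)^{1+d/\gamma}\tilde K$. Below, $c$ and $C$ are positive constants that may depend on $\omega$, $v$ and the distribution, but not on $j$, $k$, $x$ or $t$.

We have $b_j\asymp n_j$, $b_{j+1}/b_j\to1+\varepsilon$ and $(\log n_j)/j\to\log(1+\varepsilon)$. In particular, $g_{jkx}\le Cj\rho_j\to0$. For large $j$, therefore, the truncation at $1/(2\overline Y)$ is inactive and all the instruments are supported in $B$. Since $1/r>2$, a change of variables gives
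$$\kappa_{jk}:=b_j\tilde K(k\rho_j)=\tfrac12b_jf_0\tilde\sigma^2\!\int g_{jkx}^2\ge ck^2,\qquad G_{jk}\ge G_{j1}\ge c/\rho_j. \tag{8}$$

Write $p_j=p_j^{\theta_0}$, $U_j=U_j^{\theta_0}$ and $V_j=U_j/((1+\varepsilon)^2f_0)$. For an integer $k_0$, define
$$D_j=\max\{\kappa_{jk}:k_0\le k\le j,\ k\rho_j\le V_j\},$$
with $D_j=0$ if there is no such $k$. The first lemma bounds how often $V_j$ can be large. The second shows that the test rejects when it is small.

**Lemma 1.** There are $k_0$ and $j_0$ such that
$$\limsup_{J\to\infty}\frac1{\log n_J}\sum_{j=j_0}^JED_j\le\frac{c_*+4\varepsilon}{1-3\varepsilon},$$
and $P(V_j\ge j\rho_j)\le\exp(-cj^2)$ for $j\ge j_0$.

*Proof.* Take $j$ large. Write $g=g_{jkx_0}$, $Y_i=m_l(W_i,\theta_0^{(j)})$ and $\ell_{jk}=\log\Pi_{jk}(\theta_0^{(j)},x_0)$.

*Step 1: the mean of $\ell_{jk}$.* Because $\tilde L>L$ and $\|x_0-x_0^{(j)}\|\le\sqrt d\,\rho_j^{1/\gamma}$,
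$$L\|z-x_0\|^\gamma\le\tilde L\|z-x_0^{(j)}\|^\gamma+C\rho_j .$$
Also $|\bar m_l(\theta_0^{(j)},z)-\bar m_l(\theta_0,z)|\le C\rho_j$ on $B$. Hence, for a constant $C_1$,
$$E(Y_i\mid X_i=z)\le(k+C_1)\rho_j-\tilde\sigma^2g(z)\quad\text{wherever }g(z)>0 .$$

Parts (ii) and (iv) of Assumption 2 give $E(Y_i^2\mid X_i=z)\le\sigma^2+o(1)$ uniformly on $B$. For $|y|\le1/2$ we have $\log(1-y)\ge-y-y^2/2-|y|^3$. Since $\sup g\to0$ and $\tilde\sigma>\sigma$, it follows that
$$E\{\log(1-g(X_i)Y_i)\mid X_i=z\}\ge-(k+C_1)\rho_j\,g(z)+\tfrac12\tilde\sigma^2g(z)^2 .$$
Integrating over $z$ and summing over the block gives, for $k\ge C_1/\varepsilon$,
$$E\ell_{jk}\ge-(1+\varepsilon)^2f_0\,k\rho_jG_{jk}+(1-\varepsilon)\kappa_{jk}. \tag{9}$$

*Step 2: deviations.* The summands of $\ell_{jk}$ are bounded in absolute value by $2\overline Yg(X_i)\le1$. By (8), their total variance is at most $C\kappa_{jk}$. Bernstein's inequality gives
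$$P(\ell_{jk}-E\ell_{jk}\le-y)\le e^{-cy}\qquad\text{for }y\ge\varepsilon\kappa_{jk}. \tag{10}$$
Let $R_j=\max_{k_0\le k\le j}(E\ell_{jk}-\ell_{jk}-\varepsilon\kappa_{jk})_+$. By (8) and (10), $ER_j\le C\sum_{k\ge k_0}e^{-ck^2}$. Choose $k_0\ge C_1/\varepsilon$ so large that, for all large $j$,
$$ER_j\le\varepsilon^2\qquad\text{and}\qquad\log(\varepsilon^2q_{jk})\ge-\varepsilon\kappa_{jk}\quad(k_0\le k\le j).$$

*Step 3: telescoping.* Let $\Delta_j=\log\{p_{j+1}(x_0)/p_j(x_0)\}$. By (5), $\Delta_j\ge\log(1-\varepsilon^2)\ge-2\varepsilon^2$ for every $j$. Suppose $j$ is large, $k_0\le k\le j$ and $V_j\ge k\rho_j$. Keeping only the $k$th term in (5) and using (9),
$$\Delta_j\ge\log(\varepsilon^2q_{jk})+U_jG_{jk}+\ell_{jk}\ge(1-2\varepsilon)\kappa_{jk}+\ell_{jk}-E\ell_{jk}. \tag{11}$$
So for all large $j$, whether or not such a $k$ exists,
$$\Delta_j\ge(1-3\varepsilon)D_j-R_j-2\varepsilon^2 .$$

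For large $J$, the cell $\{x:x^{(J)}=x_0^{(J)}\}$ lies in $Q$, and $p_{J+1}$ is constant on it because the grids are nested. Its volume is at least $2^{-d}\rho_J^{d/\gamma}=2^{-d}n_J^{-c_*}$. Since $p_{J+1}$ integrates to one,
$$\sum_{j\le J}\Delta_j\le c_*\log n_J+C. \tag{12}$$
Taking expectations,
$$(1-3\varepsilon)\sum_{j=j_0}^JED_j\le c_*\log n_J+3\varepsilon^2J+C .$$
The first claim follows because $3\varepsilon^2/\log(1+\varepsilon)\le4\varepsilon$.

For the second claim, (12) and the bound $\Delta_{j'}\ge-2\varepsilon^2$ for $j'<j$ imply $\Delta_j\le Cj$. If $V_j\ge j\rho_j$, then (11) with $k=j$ and the bound $\kappa_{jj}\ge cj^2$ force $\ell_{jj}-E\ell_{jj}\le-\kappa_{jj}/2$ for large $j$. Now apply (10). ∎

**Lemma 2.** There are $M_0$, $j_0$ and $t_0>0$ such that, whenever $j\ge j_0$, $n_j\le n<n_{j+1}$ and $M_0\rho_j\le t\le t_0$,
$$P\bigl(T_n(\theta_0+tv)<1/\alpha,\ \ U_j\le(1-6\varepsilon)f_0t\bigr)\le\exp(-j^2).$$

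*Proof.* Take $M_0\ge1$ large and $t_0\le1$ small. Fix $k\le j$ and $x\in Q$. Write $g=g_{jkx}$, $Y_i=m_l(W_i,\theta_0^{(j)})$ and $Y_i'=m_l(W_i,\theta_0+tv)$. For $z\in B$, parts (iii) and (iv) of Assumption 2 give
$$E(Y_i-Y_i'\mid X_i=z)\ge(1-\varepsilon)t-C\rho_j\ge(1-2\varepsilon)t,$$
$$E\{(Y_i-Y_i')^2\mid X_i=z\}\le Ct^\zeta .$$

Let $\xi_i=\log(1-g(X_i)Y_i')-\log(1-g(X_i)Y_i)$. By the mean value theorem,
$$|\xi_i|\le2g(X_i)|Y_i-Y_i'|,\qquad|\xi_i-g(X_i)(Y_i-Y_i')|\le2\overline Yg(X_i)^2|Y_i-Y_i'| .$$
Since $\rho_j\le t$, the last term has conditional mean at most
$$Cg(z)\,j\rho_jt^{\zeta/2}\le Cg(z)\,t\,j\rho_j^{\zeta/2}\le\varepsilon t\,g(z)$$
for large $j$. Thus $E(\xi_i\mid X_i=z)\ge(1-3\varepsilon)tg(z)$, and the sum of the $\xi_i$ over block $j$ has mean at least $(1-4\varepsilon)f_0tG_{jk}$.

The summands are bounded by $Cj\rho_j$, and their total variance is at most $Ct^\zeta j\rho_jG_{jk}$. By Bernstein's inequality and (8), the probability that the sum falls more than $\varepsilon f_0tG_{jk}$ below its mean is at most
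$$\exp\{-ct^{2-\zeta}G_{jk}/(j\rho_j)\}\le\exp(-c\rho_j^{-\zeta}/j).$$
There are at most $Cjn_j$ distinct instruments, and $\rho_j^{-\zeta}$ grows geometrically in $j$. So, with probability at least $1-\exp(-j^2)$,
$$\Pi_{jk}(\theta_0+tv,x)\ge\exp\{(1-5\varepsilon)f_0tG_{jk}\}\,\Pi_{jk}(\theta_0^{(j)},x)\quad\text{for all }k\le j,\ x\in Q. \tag{13}$$

The lattice $\theta_0+tv+(\rho_j/2)\mathbb Z^{d_\theta}$ meets the cell $\{\vartheta:\vartheta^{(j)}=\theta_0^{(j)}\}$, at an index $z$ with $\|z\|\le Ct/\rho_j$. At this index, the density appearing in $T_n^\omega(\theta_0+tv)$ is $p_j$. If (13) holds and $U_j\le(1-6\varepsilon)f_0t$, then (4) and (8) give
$$T_n(\theta_0+tv)\ge w_\omega\nu_z\exp(\varepsilon f_0tG_{j1})\ge c\,(t/\rho_j)^{-d_\theta-1}\exp(ct/\rho_j).$$
This is at least $1/\alpha$ once $M_0$ is large enough. ∎

**Proof of Theorem 2.** Put $\lambda=(1-6\varepsilon)/(1+\varepsilon)^2$. Enlarge $M_0$ so that $\lambda M_0\ge\max(k_0,1/\varepsilon)$, and let $j$, $n$ and $t$ be as in Lemma 2.

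By the two lemmas, outside an event of probability at most $2\exp(-cj^2)$, failure to reject $\theta_0+tv$ implies $\lambda t<V_j<j\rho_j$. In that case $k=\lfloor\lambda t/\rho_j\rfloor$ satisfies $k_0\le k\le j$ and $(1-\varepsilon)\lambda t\le k\rho_j\le V_j$. Hence $b_jK(t)\le\Lambda D_j$, where
$$\Lambda=(1+\varepsilon)^{1+d/\gamma}\{(1-\varepsilon)\lambda\}^{-1/r}.$$
Taking expectations,
$$K(t)\beta_n(t)\le\Lambda\,ED_j/b_j+C\exp(-cj^2). \tag{14}$$

Set $M=2M_0$. Since $n_{j+1}\le2n_j$, the condition $t_n\ge Mn^{-r}$ implies $t_n\ge M_0\rho_j$. Also $t_n\le t_0$ eventually. So (14) applies to all but finitely many terms of the sum in the theorem.

Each large $j$ corresponds to $b_{j+1}\le(1+2\varepsilon)b_j$ values of $n$, and $\sum_jb_{j+1}\exp(-cj^2)<\infty$. By Lemma 1, the limit superior in the theorem is at most
$$\Lambda(1+2\varepsilon)\frac{c_*+4\varepsilon}{1-3\varepsilon}.$$
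This tends to $c_*$ as $\varepsilon\to0$. ∎

**Proof of Corollary 1.** Part (i) follows from Theorem 2 and the identity $K(an^{-r})=K(a)/n$.

A slow sequence eventually exceeds $Mn^{-r}$ for every $M$, which gives (1). Since $nK(t_n)\to\infty$, (1) implies $\sum_{n\le N}\beta_n(t_n)/n=o(\log N)$. Therefore each of the increasing sets $A_k=\{n:\beta_n(t_n)>1/k\}$ has logarithmic density zero.

Choose $N_1<N_2<\cdots$ such that $\sum_{n\in A_k,\,n\le N}1/n\le(\log N)/k$ for $N\ge N_k$. Let $A=\bigcup_k(A_k\cap[N_k,\infty))$. For $N_k\le N<N_{k+1}$ we have $A\cap[1,N]\subseteq A_k$, so $A$ has logarithmic density zero. Outside $A$, $\beta_n(t_n)\to0$. ∎

### Lower Bounds

In this subsection $j$ indexes the stages of a construction. Fix $0<\varepsilon<\min\{1/10,(1-\alpha)/2\}$.

**The construction.** For $\tau\in(0,1/4)$, let $\chi$ be the convolution of $u\mapsto(1-(u-2\tau)_+^\gamma)_+$ with a smooth probability density supported on $[0,\tau]$. Then $\chi$ is smooth, takes values in $[0,1]$, equals one for $u\le2\tau$ and vanishes for $u\ge2$. Moreover,
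$$1-(u-2\tau)_+^\gamma\le\chi(u)\le(1-(u-3\tau)_+^\gamma)_+. \tag{15}$$

Let $\Xi$ be the space of sequences $\xi=(y_j,s_j)_{j\ge1}$ with $y_j\in\mathbb R^d$, $\|y_j\|\le\tau/2$ and $0<s_j\le\tau^2$, in the product topology. Let $z_0$ be the center of $[0,1]^d$ and let $0<h_0\le1/2$. Define
$$z_j=z_{j-1}+h_{j-1}y_j,\qquad h_j=h_{j-1}s_j,\qquad\psi_j(x)=\delta_j\,\chi(\|x-z_j\|/h_j).$$
With $L_1=(1-\tau^\gamma)L$, the depths are $\delta_j=L_1h_j^\gamma$ for Theorem 3. For Theorem 4, where $\gamma=2$ and $L=1$, they are $\delta_j=L_1h_j^2/j$. Take $h_0$ small enough that $\sum_j\delta_j\le\varepsilon$ for all $\xi$. Set
$$\mu_\xi=-\sum_{j\ge1}\psi_j,\qquad\mu_{\xi,J}=-\sum_{j\le J}\psi_j,\qquad A_j=\tfrac12\int\psi_j^2,\qquad H_j=d\log(1/s_j).$$

For the first choice of depths, $A_j/K(\delta_j)$ does not depend on $j$ or $\xi$, and by (15) it tends to one as $\tau\to0$. Fix $\tau$ so that this ratio is at most $1+\varepsilon$.

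**Lemma 3.** Every $\mu_\xi$ belongs to $\mathcal M(\gamma,L)$. For the second choice of depths it belongs to $\mathcal M_2$.

*Proof.* The support of $\psi_j$ lies in the ball of radius $2h_j$ around $z_j$. This ball lies in the ball of radius $\tau h_{j-1}$ around $z_{j-1}$, on which every earlier $\psi_{j'}$ equals $\delta_{j'}$. Hence $\mu_\xi$ has the unique minimizer $x_0=\lim z_j$, which is interior. Also $\theta_0=-\sum_j\delta_j$ and $\|x_0-z_j\|\le\tau h_j$.

Let $u=\|x-x_0\|>0$. By (15),
$$\delta_j-\psi_j(x)\le L_1\min\{(u-\tau h_j)_+^\gamma,\ h_j^\gamma\}.$$
Let $j$ be the first index with $u>\tau h_j$. The earlier terms vanish, and the term with index $j+p$ is at most $L_1\tau^{p\gamma}u^\gamma$ for each $p\ge0$. Summing gives $\mu_\xi(x)-\theta_0\le Lu^\gamma$.

The derivatives of $\psi_j$ are supported on the annulus $2\tau h_j\le\|x-z_j\|\le2h_j$. These annuli are disjoint, and on the $j$th one $\tau h_j\le\|x-x_0\|\le3h_j$. There the derivatives of order $p$ are $O(\delta_jh_j^{-p})$, which gives the required bounds. For the second choice of depths, the second derivatives of $\psi_j$ are $O(1/j)$. Their supports are disjoint, so the series converges in $C^2$. ∎

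The next lemma converts pointwise validity into uniform validity over all continuations of some finite construction.

**Lemma 4.** Suppose (7) holds for every $\mu_\xi$. There are $N_0$, $j_0\ge1$ and values of $(y_j,s_j)_{j\le j_0}$ such that, for every $\xi$ beginning with these values and every $J\ge j_0$,
$$E_{\mu_{\xi,J}}\phi_n(\theta)\le\alpha+\varepsilon\qquad\text{for all }n\ge N_0\text{ and }-1\le\theta<\min\mu_{\xi,J}.$$

*Proof.* Let $\mathcal F_N$ be the set of continuous $\mu:[0,1]^d\to[-1/2,0]$ such that $E_\mu\phi_n(\theta)\le\alpha+\varepsilon$ for all $n\ge N$ and $-1\le\theta<\min\mu$. We have
$$|E_\mu\phi_n(\theta)-E_{\mu'}\phi_n(\theta)|\le n\|\mu-\mu'\|_\infty ,$$
and the strict inequality $\theta<\min\mu$ survives small perturbations of $\mu$. So $\mathcal F_N$ is closed in the supremum norm.

The map $\xi\mapsto\mu_\xi$ is continuous, because each term is continuous and the series converges uniformly in $\xi$. The sets $\{\xi:\mu_\xi\in\mathcal F_N\}$ are therefore closed, and by (7) they cover $\Xi$.

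The space $\Xi$ is a countable product of completely metrizable spaces, so it is completely metrizable. By Baire's theorem, one of these sets, with index $N_0$, has nonempty interior. It then contains all sequences with some given first $j_0$ coordinates. Letting $s_{J+1}\to0$ shows that $\mu_{\xi,J}\in\mathcal F_{N_0}$ for $J\ge j_0$. ∎

Keep these first $j_0$ coordinates fixed. For $j>j_0$, take any nonrandom $s_j\in(0,s_*]$, where $s_*\le\tau^2$ is chosen below. Draw the $y_j$ independently, each uniformly from a maximal $5s_j$-separated subset of the ball of radius $\tau/2$. This subset has $P_j\ge c\,e^{H_j}$ points, with $c$ depending only on $\tau$ and $d$.

This defines a prior on $\mu_\xi$ under which $\theta_0$ is nonrandom. Let $\bar\beta_n(t)$ be the prior mean of $\beta_n(t)$.

**Lemma 5.** If $s_*$ is small enough, then $\bar\beta_n(t)\ge1-\alpha-2\varepsilon$ whenever $n\ge N_0$ and, for some $j>j_0$,
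$$0<t\le\delta_j\qquad\text{and}\qquad nA_j\le(1-5\varepsilon)H_j .$$

*Proof.* Condition on all $y_{j'}$ with $j'\ne j$, and write $E_0$ for expectation under $\mu_{\xi,j-1}$. Then $\mu_\xi=\mu_{\xi,j-1}-\Psi_k$, where $k$ is uniform on $\{1,\dots,P_j\}$ and the $\Psi_k$ are the possible translates of $\sum_{j'\ge j}\psi_{j'}$.

These translates have disjoint supports, on which $\mu_{\xi,j-1}$ equals its minimum $\underline\mu\in[-\varepsilon,0]$. They are bounded by $\varepsilon$. For $j'\ge j$ we have $\|\psi_{j'+1}\|_2\le s_*^{\gamma+d/2}\|\psi_{j'}\|_2$, so $\frac12\int\Psi_k^2\le(1+\varepsilon)A_j$ for small $s_*$.

The likelihood ratio of alternative $k$ is $\mathcal L_k=\prod_{i\le n}(1+Z_i)$, where
$$Z_i=-\frac{W_i\Psi_k(X_i)}{1+W_i\underline\mu},\qquad E_0(Z_i\mid X_i)=0,\qquad E_0Z_i^2=\frac{\int\Psi_k^2}{1-\underline\mu^2},\qquad|Z_i|\le2\varepsilon .$$
Taylor's theorem gives
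$$E_0(1+Z_i)^{1+\varepsilon}\le1+\frac{\varepsilon(1+\varepsilon)}{2(1-2\varepsilon)}E_0Z_i^2 .$$
Therefore
$$E_0\mathcal L_k^{1+\varepsilon}\le\exp\left\{\frac{\varepsilon(1+\varepsilon)\,nA_j}{(1-2\varepsilon)(1-\varepsilon)}\right\}\le\exp\{\varepsilon(1-\varepsilon)H_j\}.$$

Given $X_1,\dots,X_n$, the $\mathcal L_k$ are independent with mean one. Let $\bar{\mathcal L}$ be their average. Applying the von Bahr-Esseen inequality conditionally,
$$E_0|\bar{\mathcal L}-1|^{1+\varepsilon}\le4P_j^{-\varepsilon}\exp\{\varepsilon(1-\varepsilon)H_j\}\le4c^{-\varepsilon}\exp(-\varepsilon^2H_j).$$
Thus $E_0|\bar{\mathcal L}-1|\le\varepsilon$ if $s_*$ is small enough.

Finally, $\theta_0+t\le\theta_0+\delta_j<\underline\mu$, so Lemma 4 gives $E_0\phi_n(\theta_0+t)\le\alpha+\varepsilon$. The average power over $k$ is $E_0[\bar{\mathcal L}\phi_n(\theta_0+t)]\le\alpha+2\varepsilon$. Averaging over the other coordinates completes the proof. ∎

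To pass from the prior to one fixed function, I use Fatou's lemma in the following form. If uniformly bounded random variables $F_j$ satisfy $\limsup_jEF_j\ge b$, then $\limsup_jF_j\ge b$ for some realization.

**Proof of Theorem 3.** Put $H_j'=(1-6\varepsilon)H_j$ and $\bar n_j=\lfloor H_j'/K(\delta_j)\rfloor$. Since $A_j\le(1+\varepsilon)K(\delta_j)$, Lemma 5 applies whenever $j>j_0$, $N_0\le n\le\bar n_j$ and $0<t\le\delta_j$. Note that $K(\delta_j)$ is a constant multiple of $h_j^{d+2\gamma}$.

*Parts (i) and (iii).* Let $s_j$ decrease so quickly that $\log s_j/\log h_j\to1$. Then $\log\bar n_j\sim(d+2\gamma)\log(1/h_j)$, and so
$$\bar n_jK(\delta_j)\sim(1-6\varepsilon)c_*\log\bar n_j. \tag{16}$$

If $6\varepsilon c_*<\eta$, the sequence in part (iii) satisfies $t_{\bar n_j}\le\delta_j$ for large $j$. Lemma 5 and Fatou's lemma give a function with $\limsup_n\beta_n(t_n)\ge1-\alpha-2\varepsilon$. Taking $\varepsilon$ small proves part (iii).

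For part (i), the ranges $\mathcal N_j=\{n:\varepsilon\bar n_j<n\le\bar n_j\}$ are disjoint for large $j$. Set $t_n=\delta_j$ on these ranges and $t_n=(\log(n+1)/n)^r$ elsewhere. By (16), this sequence is slow. Lemma 5 and Fatou's lemma give a function for which the average of $\beta_n(t_n)$ over $\mathcal N_j$ has limit superior at least $1-\alpha-2\varepsilon$. For this function, (16) gives
$$\limsup_j\frac1{\log\bar n_j}\sum_{n\in\mathcal N_j}K(t_n)\beta_n(t_n)\ge(1-\alpha-2\varepsilon)(1-\varepsilon)(1-6\varepsilon)c_* .$$
Taking $\varepsilon$ small proves part (i).

*Part (ii).* For $j>j_0$, let $s_j=s$, where $(1-6\varepsilon)d\log(1/s)=eK(a)$. Then $s\le s_*$ for large $a$. Now let
$$\mathcal N_j=\{n:K(a)\le nK(\delta_j)\le eK(a)\}.$$
These ranges are disjoint, and $\sum_{n\in\mathcal N_j}1/n\to1$. On $\mathcal N_j$ we have $n\le\bar n_j$ and $t_n\le an^{-r}\le\delta_j$. Also,
$$\log\bar n_j\sim j(d+2\gamma)\log(1/s)=\frac{j\,eK(a)}{(1-6\varepsilon)c_*}.$$
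Lemma 5 therefore gives
$$\liminf_j\frac1{\log\bar n_j}\sum_{n\le\bar n_j}\frac{\bar\beta_n(t_n)}n\ge\frac{(1-\alpha-2\varepsilon)(1-6\varepsilon)c_*}{eK(a)} .$$
Apply Fatou's lemma, with $\varepsilon$ chosen small in terms of $\eta$. ∎

**Proof of Corollary 2.** The lower bound is Theorem 3(i). For the upper bound, include $\gamma$ in $\Gamma$ and fix $0<\alpha'<\alpha$. Reject with probability $\alpha'$ regardless of the data, and otherwise use $\phi_n^*$ at level $\alpha-\alpha'$. By Theorem 1 this test has level $\alpha$ in finite samples. By (1), its limit superior is at most $(1-\alpha')c_*$. Let $\alpha'\uparrow\alpha$. ∎

**Proof of Theorem 4.** Use the depths $\delta_j=L_1h_j^2/j$, so that $A_j$ is a constant multiple of $h_j^{d+4}/j^2$. Put $\bar n_j=\lfloor(1-5\varepsilon)H_j/A_j\rfloor$, and choose the $s_j$ for $j>j_0$ inductively.

With $j$ and $h_{j-1}$ fixed, let $s_j\to0$. Then $\bar n_j\to\infty$, and $\delta_j/(\log\bar n_j/\bar n_j)^{2/(d+4)}$ converges to a positive limit. We can therefore choose $s_j\le s_*$ such that $\bar n_j\ge\max(j,N_0)$ and $t_{\bar n_j}\le\delta_j$.

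Lemma 5 gives $\bar\beta_{\bar n_j}(t_{\bar n_j})\ge1-\alpha-2\varepsilon$ for all $j>j_0$. With $2\varepsilon\le\eta$, Fatou's lemma and Lemma 3 give the result. ∎

### Estimating the Boundary

**Proof of Theorem 5.** For $j\ge1$, let $h_j=2^{-j/(d+2\gamma)}$ and $\rho_j=h_j^\gamma$. Let $\varphi$ be a bounded kernel supported on $[-1/4,1/4]^d$ that integrates to one and has vanishing moments of orders $1,\dots,\lceil\gamma\rceil$. For $x\in D$, define
$$\hat\mu_j(x)=\frac1{2^{j-1}h_j^d}\sum_{2^{j-1}<i\le2^j}W_i\,\varphi\Bigl(\frac{X_i-x}{h_j}\Bigr).$$

By Taylor's theorem, the bias is at most $C\rho_j$. The summands of $\hat\mu_j(x)/\rho_j$ are bounded by $C\rho_j$ and have total variance at most $C$. Using $e^y\le1+y+Cy^2$ for bounded $y$, we obtain
$$\sup_{j\ge1,\ x\in D}E\exp\{|\hat\mu_j(x)-\mu(x)|/\rho_j\}\le C. \tag{17}$$

Define $\hat\theta_j$ and $p_j$ by (2), with $p_1$ uniform on $D$, and let $Z_j=(\hat\theta_j-\theta_0)/\rho_j$. The density $p_j$ is independent of $\hat\mu_j$, and $\mu\ge\theta_0$ on $D$. So (17) gives $Ee^{-Z_j}\le C$.

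The set $B_J=\{x\in D:\mu(x)\le\theta_0+\rho_J\}$ has volume at least $c\rho_J^{d/\min(\gamma,1)}$. Average (3) over $x\in B_J$. By Jensen's inequality, the average of $\log p_{J+1}$ is at most $\log(1/\operatorname{vol}B_J)\le CJ$. By (17), each term of the last sum in (3) has expectation at most $C$. Hence $\sum_{j\le J}EZ_j\le CJ$.

Since $|z|\le z+2e^{-z}$, it follows that $\sum_{j\le J}E|Z_j|\le CJ$. Setting $\tilde\theta_n=\hat\theta_j$ for $2^j\le n<2^{j+1}$ gives the result. ∎

## References

Akhavan, A., D. Gogolashvili and A. B. Tsybakov (2024). Estimating the minimizer and the minimum value of a regression function under passive design. *Journal of Machine Learning Research* 25. arXiv:2211.16457.

Andrews, D. W. K. and X. Shi (2013). Inference based on conditional moment inequalities. *Econometrica* 81.

Antos, A., L. Györfi and M. Kohler (2000). Lower bounds on the rate of convergence of nonparametric regression estimates. *Journal of Statistical Planning and Inference* 83.

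Armstrong, T. B. (2011). Asymptotically exact inference in conditional moment inequality models. arXiv:1112.1024. Revised version in *Journal of Econometrics* 186 (2015).

Armstrong, T. B. (2014). Weighted KS statistics for inference on conditional moment inequalities. *Journal of Econometrics* 181.

Armstrong, T. B. and H. P. Chan (2016). Multiscale adaptive inference on conditional moment inequalities. *Journal of Econometrics* 194. arXiv:1212.5729.

Barron, A. R. (1998). Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. In *Bayesian Statistics 6*.

Brown, L. D., M. G. Low and L. H. Zhao (1997). Superefficiency in nonparametric function estimation. *Annals of Statistics* 25.

Chernozhukov, V., S. Lee and A. M. Rosen (2013). Intersection bounds: estimation and inference. *Econometrica* 81.

Chetverikov, D. (2018). Adaptive tests of conditional moment inequalities. *Econometric Theory* 34.

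Cox, D. R. (1975). A note on data-splitting for the evaluation of significance levels. *Biometrika* 62.

Dümbgen, L. and V. G. Spokoiny (2001). Multiscale testing of qualitative hypotheses. *Annals of Statistics* 29.

Lepski, O. V. and A. B. Tsybakov (2000). Asymptotically exact nonparametric hypothesis testing in sup-norm and at a fixed point. *Probability Theory and Related Fields* 117.

Littlestone, N. and M. K. Warmuth (1994). The weighted majority algorithm. *Information and Computation* 108.

Manski, C. F. and E. Tamer (2002). Inference on regressions with interval data on a regressor or outcome. *Econometrica* 70.

van Erven, T., P. Grünwald and S. de Rooij (2012). Catching up faster by switching sooner. *Journal of the Royal Statistical Society, Series B* 74. arXiv:0807.1005.

von Bahr, B. and C.-G. Esseen (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics* 36.

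Vovk, V. (1990). Aggregating strategies. In *Proceedings of the Third Annual Workshop on Computational Learning Theory*.

Wasserman, L., A. Ramdas and S. Balakrishnan (2020). Universal inference. *Proceedings of the National Academy of Sciences* 117.

Waudby-Smith, I. and A. Ramdas (2024). Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society, Series B* 86.
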